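\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Minimal Cost of a Brownian Risk by a Telescoping Sum]{Minimal Cost of a Brownian Risk without Ruin by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the explicit solution, due to Luo and Taksar, of a
reinsurance and cash injection problem. In their diffusion model an insurer
services a debt at a positive constant rate and must keep its surplus
non-negative. Each injection carries a positive set-up cost and a proportional
cost. Reinsurance is either proportional (with positive drift and volatility)
or excess-of-loss (with claims of finite second moment). The minimal expected
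discounted cost is exponential in the initial surplus, and it is attained by a
constant retention with equal injections made at zero. We bound the cost of
every admissible policy from below by a telescoping sum, using one exponential
martingale, and the bound is exact for the stated policy. The proof needs no
quasi-variational inequalities and no prior restriction on the injection times.
\end{abstract}
\maketitle

\section{Introduction}
This paper concerns an insurer that has to stay solvent forever while it
services a debt. It can cede risk to a reinsurer, and it can raise cash at a
fixed plus proportional cost. Its surplus follows the diffusion approximation
of a risk process, and it wants the expected discounted cost of raising cash to
be as small as possible. Luo and Taksar \cite{LT} solved this problem in four
cases: proportional or excess-of-loss reinsurance, with a low or a high debt
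rate. In each case the minimal cost has the form $\alpha e^{-\beta x}$, and an
optimal policy holds the retention constant and injects a constant amount
whenever the surplus reaches zero.

The proof in \cite{LT} first restricts attention to policies that inject only at
zero, by a postponement argument that is sketched there. It then solves the
quasi-variational inequalities (QVIs) case by case, and ends with a verification
theorem based on It\^o's formula for the controlled jump-diffusion. We know of no
other published proof. Related problems have been treated through
Hamilton-Jacobi-Bellman (HJB) equations or variational inequalities by Eisenberg
and Schmidli \cite{ES} (no set-up cost), Zhou and Yuen \cite{ZY} (investment
control) and Federico et al.\ \cite{FFT} (irreversible reinsurance). The idea
closest to ours comes from capacity expansion. Manne \cite{M} observed that an
uncontrolled Brownian demand can be replaced by a deterministic demand with a
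modified interest rate, and Bean et al.\ \cite{BHS} extended this to other
demand processes. Exponential martingales in ruin theory go back to Gerber
\cite{G}. For the choice of a retention by optimizing an exponent, see Liang et
al.\ \cite{LLY} and the references there.

In this paper we turn Manne's equivalence into an inequality that holds for all
admissible policies, however they control the drift and the volatility. Solvency
implies that the discount factor at an injection is at least a martingale times
$e^{-\beta S}$, where $S$ is the total cash supplied before that injection. The
resulting lower bound on the cost telescopes. This one computation proves the
lower bound and evaluates the optimal policy. It replaces the postponement
argument, the QVIs and the verification theorem, and it involves no stochastic
calculus for processes with jumps. We also observe that proportional reinsurance
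is excess-of-loss reinsurance with claims of constant size, so that all four
cases come from the root of one decreasing function. The solution itself is that
of \cite[Theorems 4.1, 4.2, 5.1 and 5.2]{LT}, with one misprint corrected. Our
contribution is the proof, which uses no result of \cite{LT}.

Section 2 sets out the model and Section 3 contains the martingale argument.
The constants are found in Section 4 for excess-of-loss reinsurance and in
Section 5 for proportional reinsurance. Section 6 closes with examples and
comments.

\section{The Mathematical Model}
Let $w$ be a standard Brownian motion with respect to a filtration
$\{\mathcal F_t\}$ satisfying the usual conditions. A {\it policy} $\pi$ consists
of a predictable retention process $u_s$ with values in a set $\mathcal U$,
stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$, and
$\mathcal F_{\tau_i}$-measurable injections $\xi_i\ge0$. With initial surplus
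$X_{0-}=x\ge0$ and debt rate $\delta>0$, the surplus is
\begin{equation}\label{X}
X_t=L_t+\int_0^t[\mu(u_s)-\delta]\,ds+\int_0^t\sigma(u_s)\,dw_s,
\qquad L_t:=x+\sum_{\tau_i\le t}\xi_i .
\end{equation}
Thus $L_t$ is the total cash supplied by time $t$.

For {\it proportional reinsurance}, $\mathcal U=[0,1]$ and
\begin{equation}\label{prop}
\mu(u)=\mu u,\qquad \sigma(u)=\sigma u,
\end{equation}
with constants $\mu,\sigma>0$. For {\it excess-of-loss reinsurance}, claims
arrive at a rate $\lambda>0$ and are positive with a finite second moment. Their
distribution function is $F$, its tail is $\bar F=1-F$, and $N\le\infty$ is the
upper end of its support. Then $\mathcal U=[0,N]$ and
\begin{equation}\label{xl}
\mu(u)=\lambda\int_0^u\bar F(y)\,dy,\qquad
\sigma^2(u)=\lambda\int_0^u2y\bar F(y)\,dy ,
\end{equation}
and we write $\mu=\mu(N)$ and $\sigma=\sigma(N)$. The model of \cite{LT} has
$\lambda=1$; we keep $\lambda$ free for use in Section 5. Under both kinds of
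reinsurance $\mu(\cdot)$ and $\sigma(\cdot)$ are bounded.

An injection of size $\xi$ costs $g(\xi)=K+c\xi$, where $K>0$ and $c\ge1$. With
a discount rate $r>0$, the {\it cost} of $\pi$ is
\[
C^\pi(x):=E\sum_{\tau_i<\infty}e^{-r\tau_i}g(\xi_i).
\]
A policy is {\it admissible} if $C^\pi(x)<\infty$ and, almost surely, $X_t\ge0$
for all $t$. Since $K>0$, such a policy almost surely makes finitely many
injections in each bounded time interval. The {\it value function} $V(x)$ is the
infimum of $C^\pi(x)$ over admissible policies.

For $u^*\in\mathcal U$ and $\xi^*>0$, let $\pi(u^*,\xi^*)$ be the policy with
$u_s\equiv u^*$, $\xi_i\equiv\xi^*$ and
\[
\tau_i=\inf\{t\ge0:\ x+(i-1)\xi^*+[\mu(u^*)-\delta]t+\sigma(u^*)w_t=0\}.
\]
It injects $\xi^*$ each time the surplus reaches zero. Because $w$ is
continuous, the finite $\tau_i$ are distinct and do not accumulate,
$X_{\tau_i-}=0$ at each of them, and $X_t\ge0$ for all $t$.

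We quote two textbook facts \cite[Sections 3.5 and 1.3]{KS}. If $\theta$ is
bounded and predictable, then
$M_t=\exp(\int_0^t\theta_s\,dw_s-\frac12\int_0^t\theta_s^2\,ds)$ is a continuous
martingale with $M_0=1$. By optional sampling, for a stopping time $\tau$, a
constant $T<\infty$ and an $\mathcal F_\tau$-measurable $H\ge0$,
\begin{equation}\label{os}
E[M_\tau H;\,\tau\le T]=E[M_TH;\,\tau\le T].
\end{equation}

\section{The Cost Function and a Telescoping Sum}
In this section we solve the problem given a suitable exponent $\beta$. We first
record an inequality for the cost of one injection.

\begin{lemma}\label{lem}
For each $\beta>0$, the equation
\begin{equation}\label{alpha}
K+\frac c\beta\ln\frac{\alpha\beta}{c}+\frac c\beta-\alpha=0
\end{equation}
has a unique root $\alpha$ in $(c/\beta,\infty)$. With
$\xi^*:=\frac1\beta\ln\frac{\alpha\beta}{c}>0$, we have
\begin{equation}\label{g}
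g(\xi)\ge\alpha(1-e^{-\beta\xi})\quad\text{for all }\xi\ge0,
\quad\text{with equality at }\xi=\xi^*.
\end{equation}
\end{lemma}
\begin{proof}
Putting $\alpha=(c/\beta)e^z$ turns \eqref{alpha} into $e^z-1-z=\beta K/c$, which
has exactly one positive root. By \eqref{alpha}, the left side of \eqref{g} minus
the right side is $(c/\beta)(e^y-1-y)$, where $y=\beta(\xi^*-\xi)$. This is
non-negative and vanishes at $y=0$.
\end{proof}

\begin{theorem}\label{main}
Suppose that $\beta>0$ and $u^*\in\mathcal U$ are such that
\begin{equation}\label{q}
q(u):=\tfrac12\beta^2\sigma^2(u)-\beta[\mu(u)-\delta]-r\ge0
\ \text{ on }\mathcal U,\qquad q(u^*)=0.
\end{equation}
Let $\alpha$ and $\xi^*$ be as in Lemma~\ref{lem}. Then $V(x)=\alpha e^{-\beta x}$
for all $x\ge0$, and $\pi^*:=\pi(u^*,\xi^*)$ is admissible and optimal.
\end{theorem}
\begin{proof}
Let $\pi$ be an admissible policy or $\pi^*$. Put $S_0=x$ and
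$S_i=S_{i-1}+\xi_i$, and consider the martingale
\[
M_t=\exp\Big(-\beta\int_0^t\sigma(u_s)\,dw_s
-\frac{\beta^2}{2}\int_0^t\sigma^2(u_s)\,ds\Big).
\]
Substituting for the stochastic integral from \eqref{X}, and using $X\ge0$ and
$q\ge0$, we get
\begin{equation}\label{key}
M_te^{-\beta L_t}=\exp\Big(-rt-\beta X_t-\int_0^tq(u_s)\,ds\Big)\le e^{-rt}.
\end{equation}
Let $t\uparrow\tau_i<\infty$. Since $M$ is continuous and $L_{\tau_i-}\le S_{i-1}$,
\begin{equation}\label{disc}
e^{-r\tau_i}\ge M_{\tau_i}e^{-\beta S_{i-1}};
\end{equation}
if $\tau_i=0$, this just says that $S_{i-1}\ge0$. Under $\pi^*$ we have equality
in \eqref{disc}, because $L_{\tau_i-}=S_{i-1}$, $X_{\tau_i-}=0$ and $q(u^*)=0$.

Now fix $T<\infty$. Multiply \eqref{disc} by \eqref{g} at $\xi=\xi_i$, and apply
\eqref{os} to each of the resulting non-negative terms:
\begin{equation}\label{tel}
\begin{split}
E\sum_{\tau_i\le T}e^{-r\tau_i}g(\xi_i)
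&\ge\alpha\,E\sum_{\tau_i\le T}M_{\tau_i}\big(e^{-\beta S_{i-1}}-e^{-\beta S_i}\big)\\
&=\alpha\,E\Big[M_T\sum_{\tau_i\le T}\big(e^{-\beta S_{i-1}}-e^{-\beta S_i}\big)\Big]\\
&=\alpha e^{-\beta x}-\alpha\,E\big[M_Te^{-\beta L_T}\big].
\end{split}
\end{equation}
Equality holds throughout under $\pi^*$. By \eqref{key}, the last expectation
lies in $[0,e^{-rT}]$. Letting $T\to\infty$ gives $C^\pi(x)\ge\alpha e^{-\beta x}$
and $C^{\pi^*}(x)=\alpha e^{-\beta x}<\infty$.
\end{proof}

The next two remarks are not needed later.

\begin{remark}
The sum $\sum_ie^{-\beta S_{i-1}}g(\xi_i)$ behind \eqref{tel} is the cost of
meeting a deterministic demand of unit rate with lots $\xi_1,\xi_2,\dots$ when
the interest rate is $\beta$. This is a deterministic problem of the kind studied
in \cite{M}. In the language of \cite{LT}, \eqref{q} is the HJB equation for an
exponential function and \eqref{g} is the boundary condition at zero. Here they
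serve only as two inequalities between numbers.
\end{remark}

\begin{remark}
The postponement lemma \cite[Lemma 3.2]{LT} now follows as a consequence. Keeping
the term $X_t$ in \eqref{key} gives \eqref{disc}, and hence \eqref{tel}, with
$e^{-r\tau_i-\beta X_{\tau_i-}}$ in place of $e^{-r\tau_i}$. Therefore, under
\eqref{q}, every admissible policy satisfies
\[
C^\pi(x)-V(x)\ge K\,E\sum_{\tau_i<\infty}e^{-r\tau_i}\big(1-e^{-\beta X_{\tau_i-}}\big).
\]
So a policy that injects at a positive surplus with positive probability is not
optimal.
\end{remark}

\section{Optimal Solution in the Case of Excess-of-loss Reinsurance}
It remains to find $\beta$ and $u^*$ satisfying \eqref{q}. We use the function $J$
of \cite[(5.2)]{LT}, but on the whole half-line $v>0$:
\begin{equation}\label{J}
J(v):=\delta-rv-\lambda\int_0^v\Big(1-\frac yv\Big)\bar F(y)\,dy .
\end{equation}
The integral is continuous and non-decreasing in $v$, and it lies in $[0,v]$.
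Hence $J$ decreases strictly and continuously from $\delta$ to $-\infty$, and has
a unique root $v_0>0$. Take
\[
\beta=1/v_0,\qquad u^*=\min(v_0,N).
\]
By \eqref{xl} and $J(v_0)=0$,
\[
\frac{q(u)}{\beta}=\delta-rv_0-\lambda\int_0^u\Big(1-\frac y{v_0}\Big)\bar F(y)\,dy
=\lambda\int_u^{v_0}\Big(1-\frac y{v_0}\Big)\bar F(y)\,dy .
\]
The last integral is non-negative whether $u\le v_0$ or $u>v_0$. It vanishes at
$u=u^*$, since $\bar F=0$ beyond $N$. Thus \eqref{q} holds for all values of the
parameters, and we obtain the following.

\begin{theorem}\label{thxl}
Under excess-of-loss reinsurance \eqref{xl}, $V(x)=\alpha e^{-\beta x}$ for
$x\ge0$ and $\pi(u^*,\xi^*)$ is optimal. Here $\alpha$ and $\xi^*$ are given by
Lemma~\ref{lem}, and $\beta$ and $u^*$ are as follows.
\begin{itemize}
\item[(i)] If $\delta<\mu+rN-\frac{\sigma^2}{2N}$, which includes the case
$N=\infty$, then $u^*$ is the unique root in $(0,N)$ of
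\[
\frac{\sigma^2(u)}{2u}-\mu(u)-ru+\delta=0,
\]
and $\beta=1/u^*$.
\item[(ii)] If $\delta\ge\mu+rN-\frac{\sigma^2}{2N}$, then $u^*=N$ (no
reinsurance) and
\begin{equation}\label{gamma}
\beta=\frac{\mu-\delta+\sqrt{(\mu-\delta)^2+2r\sigma^2}}{\sigma^2}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{main}. For finite $u\in(0,N]$, \eqref{xl} shows that $J(u)$ is
the expression displayed in (i). As $J$ is strictly decreasing, $v_0<N$ holds
exactly when $N=\infty$ or $J(N)<0$, which is case (i). Otherwise $u^*=N$, and
$q(N)=0$ is a quadratic equation in $\beta$ whose positive root is \eqref{gamma}.
\end{proof}

\section{Optimal Solution in the Case of Proportional Reinsurance}
Given $\mu,\sigma>0$, consider the excess-of-loss model in which claims arrive at
rate $\lambda=\mu^2/\sigma^2$ and all have size $N=\sigma^2/\mu$. At the retention
$Nu$, where $0\le u\le1$, the two quantities in \eqref{xl} are
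\[
\lambda Nu=\mu u\qquad\text{and}\qquad\lambda(Nu)^2=\sigma^2u^2 .
\]
These agree with \eqref{prop}. So the two control problems are the same, with
retentions differing by the factor $N$.

\begin{theorem}\label{thprop}
Under proportional reinsurance \eqref{prop}, $V(x)=\alpha e^{-\beta x}$ for
$x\ge0$ and $\pi(u^*,\xi^*)$ is optimal. Here $\alpha$ and $\xi^*$ are given by
Lemma~\ref{lem}, and $\beta$ and $u^*$ are as follows.
\begin{itemize}
\item[(i)] If $\delta<\frac{\mu^2+2r\sigma^2}{2\mu}$, then
\[
\beta=\frac1\delta\Big(r+\frac{\mu^2}{2\sigma^2}\Big),\qquad
u^*=\frac{2\delta\mu}{\mu^2+2r\sigma^2}.
\]
\item[(ii)] If $\delta\ge\frac{\mu^2+2r\sigma^2}{2\mu}$, then $u^*=1$ and $\beta$
is given by \eqref{gamma}.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thxl} to the model above. Its threshold is
$\mu+rN-\frac{\sigma^2}{2N}=\frac{\mu^2+2r\sigma^2}{2\mu}$. For $v\le N$ we have
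$J(v)=\delta-(r+\lambda/2)v$. So in case (i), $\beta=(r+\lambda/2)/\delta$ and
$u^*=1/(\beta N)$.
\end{proof}

\begin{remark}
Formula (4.10) in the arXiv version of \cite{LT} has $2r\delta$ under the square
root where \eqref{gamma} has $2r\sigma^2$. This is a misprint, as equations (4.9)
and (4.12) there show.
\end{remark}

\section{Examples and Conclusions}
We illustrate the formulas with data from \cite{LT}. In both examples $r=0.1$,
$c=1.1$ and $K=0.2$.

\begin{example}
Take proportional reinsurance with $\mu=4$ and $\sigma=0.8$. Then $\lambda=25$,
$N=0.16$, and the threshold for $\delta$ is $2.016$. For $\delta=1.5$ we find
$\beta=8.4$, $u^*\approx0.744$, $\alpha\approx0.509$ and $\xi^*\approx0.162$. For
$\delta=2.5$ we find $u^*=1$, $\beta\approx4.753$, $\alpha\approx0.681$ and
$\xi^*\approx0.227$. The exponent $4.9349$ reported in \cite[Example 6.2]{LT}
comes from the misprint noted above.
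\end{example}

\begin{example}
Take excess-of-loss reinsurance with $\lambda=1$, $\delta=1.5$ and exponential
claims of mean $2$. Then $J(v)=-0.5-0.1v+4(1-e^{-v/2})/v$, which gives
$u^*\approx3.86$, $\beta\approx0.259$ and $\xi^*\approx1.13$.
\end{example}

We have recovered all four cases of the solution in \cite{LT}, over the full class
of admissible policies, from the pathwise inequality \eqref{key} and the
telescoping sum \eqref{tel}. The form of reinsurance matters only through the
exponent $\beta$ and the retention $u^*$. Once $\beta$ is known, the choice of the
injection size is a deterministic problem. The argument relies on the drift and
volatility being independent of the surplus, so it does not cover models in which
the surplus earns interest.

\end{document}
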